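# REPEATED WINDOW SMOOTHING IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Spiegelman and Sacks showed that one pass of window averaging in $R^d$ is universally consistent if $b_n\to0$ and $nb_n^d\to\infty$. For such bandwidths, we show that this extends to a bounded number of passes and to no unbounded number. The constant in Stone's condition for $k$ passes has exact order $k^{d/4}$. For bounded Lipschitz regression on the unit cube, with bounded conditional variance, $d\ge2$ and $b\le1$, the worst-case risk has exact order $\min\{1,\ b^2k\log(k+1)+1/(nb^d)\}$. For bounded responses and unbounded $k_n$ with $k_nb_n^2\to0$, consistency is restored by a square integrable design density, or by exactly one of the degree normalizations with exponent in $[0,1]$.

## 1. Introduction.

Let $(\theta,X),(\theta_1,X_1),\dots,(\theta_n,X_n)$ be independent and identically distributed, with $\theta$ real and $X$ having law $\mu$ on $R^d$. We wish to estimate $\delta(x)=E[\theta\mid X=x]$. Fix a norm and a bandwidth $b>0$. Let $K(x,y)$ be the indicator of $\|x-y\|\le b$, and put

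$$N(x)=\sum_iK(x,X_i),\qquad W_i(x)=\frac{K(x,X_i)}{\max\{1,N(x)\}}.$$

The window estimate is $\sum_iW_i(x)\theta_i$.

Following Stone (1977), estimates $\delta_n$ are *universally consistent* if $E|\delta_n(X)-\delta(X)|^r\to0$ for every $r\ge1$ and every distribution with $E|\theta|^r<\infty$. Spiegelman and Sacks (1980) and Devroye and Wagner (1980) proved this for window estimates under the condition

$$b_n\to0,\qquad nb_n^d\to\infty. \tag{1.1}$$

Spiegelman and Sacks also obtained the rate $n^{-2/(2+d)}$ for Lipschitz $\delta$, bounded $X$ and bounded conditional variance. Their proofs rest on a covering inequality that holds for every $\mu$.

We ask how far these results survive when the fitted values are averaged again. Let $S$ be the matrix $S_{ij}=W_j(X_i)$, and regard $W(x)$ as a row vector. After $k$ passes the weights and the estimate are

$$W^{(k)}(x)=W(x)S^{k-1},\qquad \delta_{n,k}(x)=\sum_iW_i^{(k)}(x)\theta_i. \tag{1.2}$$

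This is diffusion smoothing, or repeated mean aggregation, on the neighborhood graph of the sample. Throughout, $b$ and $k$ are nonrandom.

Theorem 1 shows that the best distribution-free constant in Stone's condition for (1.2) has order $k^{d/4}$. Theorem 2 shows that, under (1.1), universal consistency holds exactly when $k_n$ is bounded. The failure occurs with noiseless binary responses, however slowly $k_n$ grows. In particular, it occurs when $k_nb_n\to0$, so that the estimate uses only a shrinking neighborhood. For bounded responses and $k_nb_n^2\to0$, a square integrable density prevents the failure, and this integrability requirement is sharp.

Theorem 3 gives the worst-case risk for Lipschitz regression on the cube. Its bias term is $b^2k\log(k+1)$ for $d\ge2$, and at most of order $b^2k$ for $d=1$. Theorem 4 concerns the normalizations of Coifman and Lafon (2006). With $N_i=N(X_i)$ and $K_{ij}=K(X_i,X_j)$, these replace $S$ in (1.2) by

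$$(S_\alpha)_{ij}=\frac{K_{ij}N_j^{-\alpha}}{\sum_lK_{il}N_l^{-\alpha}},\qquad 0\le\alpha\le1.$$

We call the result the *$\alpha$-estimate*; note that $S_0=S$. Under (1.1), with $k_n$ unbounded and $k_nb_n^2\to0$, it is consistent for all distributions with bounded response exactly when $\alpha=1/2$.

For a single pass, Aldaz (2021) identified the largest $L_1$ norm of the population window operator with a kissing number. Graph diffusion and repeated averaging have been analyzed for regular design densities by Coifman and Lafon (2006), Hein, Audibert and von Luxburg (2007), and Bungert et al. (2024). Keriven (2022) studied the benefit and harm of repeated mean aggregation in particular random graph models. It is known from the work on graph diffusion that a smooth density $f$ leads to an equilibrium density proportional to $f^{2-2\alpha}$. That fact suggests the thresholds in Theorems 2 and 4, which we prove without smoothness.

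Our upper bounds combine the Spiegelman–Sacks inequality with the Chebyshev polynomial identity of Carne (1985). Two of our examples use the path method of Diaconis and Stroock (1991). The exponent $d/4$ has an analytic counterpart in the growth of Schrödinger semigroups; see Davies and Simon (1991), Ouhabaz (2006) and Vogt (2019). Barlow and Perkins (1989) showed that Carne-type displacement bounds are essentially sharp for reversible chains on $Z^d$. Our examples face an additional constraint, because the single measure $\mu$ determines both the chain and its starting distribution.

DEFINITION. Partition $R^d$ into a grid of half-open cubes of diameter $b$, called *cells*. Let $n_Q$ be the number of sample points in the cell $Q$. If $F$ is a union of $\#F<\infty$ cells, set

$$\xi_Q=\frac{n\mu(Q)}{1+n_Q},\qquad \Xi(F)=\Big(\sum_{Q\subset F}\xi_Q^2\Big)^{1/2}.$$

## 2. Results.

The letters $c,C$ denote positive constants depending only on $d$ and the norm. Consider nonnegative weights $w_i$, which are functions of $X,X_1,\dots,X_n$ with $\sum w_i\le1$. Theorem 1 of Stone (1977) gives $L_r$ consistency, whenever $r\ge 1$ and $E|\theta|^r<\infty$, under the following conditions.

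- **(a)** $E\sum w_ig(X_i)$ is at most a fixed multiple of $Eg(X)$, for all $n$ and all Borel $g\ge0$.
- **(b)** $E\sum w_i1\{\|X_i-X\|>a\}\to0$ for every $a>0$.
- **(c)** $E[\sum w_i^2+1-\sum w_i]\to0$.

For bounded $\theta$ we may replace (a) by

- **(a′)** $\limsup_nE\sum w_i1_G(X_i)$ tends to $0$ as $\mu(G)\to0$.

Indeed, (c) controls the noise. By Lusin's theorem, $\delta$ agrees off a set $G$ of small measure with a uniformly continuous $\delta'$ having the same bound. Then (b) and (c) take care of $\delta'$, and (a′) takes care of $\delta-\delta'$.

On $R^n$ use the inner product $\langle u,v\rangle=\sum N_iu_iv_i$, with norm $|u|_N$. The matrix $S$ is self-adjoint, with spectrum in $[-1,1]$. Put

$$\mathcal E(u)=\langle u,(I-S)u\rangle=\tfrac12\sum_{i,j}K_{ij}(u_i-u_j)^2.$$

Since $N_i\ge n_Q$ when $X_i\in Q$,

$$\sum_{X_i\in F}\frac1{N_i}\le\#F. \tag{2.1}$$

This is the argument of Lemma 2 of Spiegelman and Sacks, applied to the empirical measure.

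**LEMMA 1.** *Every cell satisfies $E[\xi_Q^2\mid X_1]\le2$. For every $u\in R^n$ and every finite union $F$ of cells,*

$$\int_F|W(x)u|\,\mu(dx)\le Cn^{-1}\,\Xi(F)\,|u|_N.$$

PROOF. If $B$ is binomial with parameters $n-1$ and $p>0$, then

$$E(1+B)^{-2}\le2E\frac1{(B+1)(B+2)}\le\frac2{n^2p^2}.$$

This gives the first assertion.

Let $Q^*$ be the set of points within distance $b$ of $Q$. It meets at most $C$ cells. For $x\in Q$ we have $W_i(x)\le2/(1+n_Q)$. Hence, by Cauchy–Schwarz and (2.1),

$$|W(x)u|\le\frac2{1+n_Q}\sum_{X_i\in Q^*}|u_i|\le\frac C{1+n_Q}\Big(\sum_{X_i\in Q^*}N_iu_i^2\Big)^{1/2}.$$

Integrate over $Q$, sum over the cells of $F$, and apply Cauchy–Schwarz, noting that the sets $Q^*$ have bounded overlap. ∎

**LEMMA 2.** *Let $0\le l\le k$, $k\ge1$ and $\rho\ge0$. Suppose $u_i=0$ whenever $X_i$ is at distance less than $\rho b$ from $F$. Then*

$$\int_F|W(x)S^lu|\,\mu(dx)\le Cn^{-1}\,\Xi(F)\,e^{-\rho^2/(16k)}\,|u|_N.$$

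*If $\rho>1$, the factor $|u|_N$ may be replaced by $(k\mathcal E(u))^{1/2}$.*

PROOF. Let $Y$ be a sum of $l$ independent fair signs, and let $T_s(\cos\phi)=\cos s\phi$. The identity $\cos^l\phi=E\cos Y\phi$ gives $S^l=E_YT_{|Y|}(S)$.

Since $T_s$ has degree $s$, the quantity $W(x)T_s(S)u$ involves only sample points within $(s+1)b$ of $x$. Thus, for $x\in F$,

$$W(x)S^lu=W(x)\,E_Y\big[T_{|Y|}(S)u;\ |Y|\ge\rho-1\big]. \tag{2.2}$$

Each $T_s(S)$ is a contraction. Also $P(|Y|\ge\rho-1)\le2e^{-\rho^2/(8k)}$, by Hoeffding's inequality if $\rho\ge2$ and trivially otherwise. Lemma 1 gives the first assertion.

If $\rho>1$, then $W(x)u=0$ on $F$, so we may replace $T_{|Y|}(S)$ by $T_{|Y|}(S)-I$ in (2.2). From $1-\cos s\phi\le2s|\sin(\phi/2)|$ we get $(T_s(t)-1)^2\le2s^2(1-t)$ on $[-1,1]$. Hence

$$|(T_s(S)-I)u|_N\le s\,(2\mathcal E(u))^{1/2}.$$

Finally, $E[|Y|;|Y|\ge\rho-1]\le(2k)^{1/2}e^{-\rho^2/(16k)}$ by Cauchy–Schwarz. Apply Lemma 1 again. ∎

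**LEMMA 3.** *For all $t\ge0$,*

$$nE\Big[\int_{\|x-X_1\|\ge tb\sqrt k}W_1^{(k)}(x)\,\mu(dx)\ \Big|\ X_1\Big]\le Ck^{d/4}e^{-ct^2}.$$

PROOF. Let $k=1$. The integral vanishes for $t>1$. Moreover $n\int W_1\,d\mu\le2\sum\xi_Q$, summed over the at most $C$ cells within $b$ of $X_1$. So Lemma 1 suffices.

For $k\ge2$ we have $W_1^{(k)}(x)=W(x)S^{k-2}u$, where $u_i=K_{i1}/N_i$. By (2.1), $|u|_N^2=\sum_iK_{i1}/N_i\le C$. Let $F_j$ be the union of the cells meeting the shell

$$jb\sqrt k\le\|x-X_1\|<(j+1)b\sqrt k.$$

Lemma 1 gives $E[\Xi(F_j)\mid X_1]\le C((j+1)\sqrt k)^{d/2}$. Lemma 2 applies to $F_j$ with $\rho=(j\sqrt k-2)_+$. The quantity to be bounded is therefore at most

$$Ck^{d/4}\sum_{j\ge\lfloor t\rfloor}(j+1)^{d/2}e^{-(j-2)_+^2/16}\le Ck^{d/4}e^{-ct^2}.\qquad∎$$

Define

$$\psi(k)=\begin{cases}k,&d=1,\\ k\log(k+1),&d\ge2,\end{cases}\qquad V_k(x)=\sum_iW_i^{(k)}(x)^2+1\{N(x)=0\}.$$

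**LEMMA 4.**

(i) *For every $\mu$, $\ E\sum_iW_i^{(k)}(X)\|X_i-X\|^2\le Cb^2\psi(k)$.*

(ii) *If $X\in[0,1]^d$ and $b\le1$, then $EV_k(X)\le C/(nb^d)$. For arbitrary $\mu$, (1.1) implies $\sup_kEV_k(X)\to0$.*

PROOF. (i) By Lemma 3, the left side is at most

$$kb^2\int_0^\infty2t\min\{1,Ck^{d/4}e^{-ct^2}\}\,dt\le Cb^2k\log(k+1).$$

It remains to remove the logarithm when $d=1$. Measure lengths in the given norm, and put $\ell=\lceil\sqrt k\rceil$. Group the cells into consecutive intervals $I_a$, $a\in Z$, of length $4\ell b$. Let $n(I_a)$ be the number of sample points in $I_a$.

Cut $I_a$ into $2\ell$ pieces of the form $[m-b,m+b)$. Choose $\ell$ of them which each contain at most $n(I_a)/\ell$ sample points. Let $u_i$ be the fraction of the chosen midpoints that are at most $X_i$. Then $u=0$ to the left of $I_a$ and $u=1$ to its right. If $K_{ij}=1$ and $u_i\ne u_j$, both points lie in one chosen piece and $|u_i-u_j|=1/\ell$. Consequently

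$$\mathcal E(u)\le n(I_a)^2/\ell^3.$$

For $j\ge2$, apply the second part of Lemma 2 with $F=I_{a-j}$ and $\rho=4\ell(j-1)$. This gives

$$\int_{I_{a-j}}\ \sum_{X_i\text{ right of }I_a}W_i^{(k)}(x)\,\mu(dx)\le C\,\Xi(I_{a-j})\,\frac{n(I_a)}n\,\ell^{-1/2}e^{-(j-1)^2}.$$

By symmetry and Lemma 1,

$$E[\Xi(I_{a-j})\,n(I_a)/n]=E[\Xi(I_{a-j});X_1\in I_a]\le(8\ell)^{1/2}\mu(I_a).$$

Sum over $a$. The expected weight on points more than $4\ell b(j+1)$ to the right of $X$ is at most $Ce^{-(j-1)^2}$. Using $1-u$ gives the same bound on the left. Summing these tails proves (i).

(ii) On $Q$ we have $V_1\le2/(1+n_Q)$, so $E\int_FV_1\,d\mu\le3\,\#F/n$.

Let $k\ge2$. The $i$th row of $S$ has squared Euclidean length $v_i=1/N_i$. By convexity, $V_k(x)\le V_1(x)+W(x)S^{k-2}v$. Lemma 1 yields

$$E\int_FV_k\,d\mu\le\frac{3\,\#F}n+\frac Cn\,E\Big[\Xi(F)\Big(\sum_i\frac1{N_i}\Big)^{1/2}\Big].$$

For the first assertion, cover the cube with $\#F\le Cb^{-d}$ cells and use (2.1). For the second, let $F$ consist of the cells meeting a fixed ball, and use $\sum1/N_i\le n$. The right side is then $O((nb^d)^{-1/2})$. Since $V_k\le1$, letting the ball grow finishes the proof. ∎

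We now prepare the examples. Let $\eta=1/\max_i\|e_i\|$, where the $e_i$ are the coordinate vectors. Let $\Lambda\subset Z^d$ be finite with $0\in\Lambda$, and let $h>0$ on $\Lambda$. The associated *lattice design* puts mass $h(z)/\sum h$ at $\eta bz$.

Call a sample *balanced* if each atom occurs between one half and twice its expected number of times. Chernoff's bounds give

$$P(\text{not balanced})\le2|\Lambda|\exp\Big(-\frac{n\min h}{8\sum h}\Big). \tag{2.3}$$

**LEMMA 5.** *Suppose $\kappa\ge1$ and, for all real functions $v$ on $\Lambda$,*

$$\sum_zh(z)^2(v(z)-v(0))^2\le\kappa\sum_{\{z,z'\}}h(z)h(z')(v(z)-v(z'))^2, \tag{2.4}$$

*where the last sum is over nearest-neighbor edges in $\Lambda$. Let $\theta=u(z)\ge0$ when $X=\eta bz$. For each balanced sample there is a number $\bar u\ge c\sum h^2u/\sum h^2$ such that*

$$\sum_zh(z)\,|\delta_{n,k}(\eta bz)-\bar u|\le Ce^{-ck/\kappa}\,(\max u)\Big(|\Lambda|\sum h^2\Big)^{1/2}.$$

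PROOF. Replacing $h$ by the suitably scaled sample counts changes (2.4) and the conclusions only by bounded factors. So assume the counts are proportional to $h$.

Write $z\sim z'$ if the two atoms are within distance $b$. This relation includes equal points and nearest neighbors, and has degree at most $C$. The estimate is $A^ku$, where $A$ moves from $z$ to $z'\sim z$ with probability proportional to $h(z')$. The matrix $A$ is reversible for

$$\nu(z)=h(z)\sum_{z'\sim z}h(z').$$

We have $h^2\le\nu$ and $\sum\nu\le C\sum h^2$. So the $\nu$-mean $\bar u$ of $u$ has the stated lower bound.

By considering which of $h(z),h(z')$ is larger, we see that for either sign

$$h(z)h(z')v(z)^2\le h(z)^2v(z)^2+2h(z')^2v(z')^2+2h(z)h(z')(v(z)\pm v(z'))^2.$$

Summing over $z\sim z'$ gives

$$\|v\|_\nu^2\le C\sum h^2v^2+4\langle v,(I\pm A)v\rangle_\nu.$$

The terms with $z=z'$ show that $\langle v,(I+A)v\rangle_\nu\ge2\sum h^2v^2$. The plus sign therefore puts the spectrum of $A$ above $-1+c$. The minus sign, applied to $v-v(0)$ and combined with (2.4), gives a spectral gap of at least $c/\kappa$.

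Hence $\|A^ku-\bar u\|_\nu\le e^{-ck/\kappa}\|u\|_\nu$. Finish by using $\sum h|g|\le|\Lambda|^{1/2}\|g\|_\nu$ with $g=A^ku-\bar u$. ∎

**LEMMA 6.** *Assume (1.1), and let $k_n$ be unbounded. Let $\varepsilon>0$ and $\alpha\in[0,1]\setminus\{1/2\}$. There are a law $\mu$ on $[0,1]^d$ and a Borel set $G$ with $\mu(G)\le\varepsilon$ such that, for $\theta=1_G(X)$, the $\alpha$-estimate at $X$ tends to $1$ in probability along a subsequence.*

*If $\alpha=0$, and $\Phi\ge0$ is continuous on $[0,\infty)$ with $\Phi(t)=o(t^2)$ as $t\to\infty$, then $\mu$ can be given a density $f$ with $\int_{[0,1]^d}\Phi(f)<\infty$.*

PROOF. *One block.* Choose $a_0>0$ and an integer $m\ge1$, depending only on the norm, with two properties for all $s\in[a_0b/2,a_0b]$. First, points in equal or face-adjacent cubes of side $s$ are within distance $b$. Second, $|x|_\infty\ge ms$ implies $\|x\|>b$.

A *block* with parameters $L$ and $H\ge1$ is a cube made of $(L+m)^d$ half-open *tiles* of side $s$. Only the $L^d$ tiles in its lower corner subcube are occupied. One of them, the *heavy* tile, has weight $H$. The others, the *ordinary* tiles, have weight $1$. The mass of the block is shared in proportion to these weights. In a grid of blocks, no window centered in an occupied tile reaches an occupied tile of another block.

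Let $\tau$ be the expected number of sample points in an ordinary tile. Call the block *good* if each occupied tile has a count within a factor $2$ of its mean. In a good block, $\tau/2\le N_i\le CH\tau$. Thus $(S_\alpha)_{ij}\ge cH^{-2}/\tau$ for points in equal or adjacent tiles. Following a path of tiles, we see that every entry of $S_\alpha^{dL}$ within the block is at least $(cH^{-2})^{dL}/\tau$. The block contains at least $\tau/2$ points. By Doeblin's argument, the chain in a good block converges in total variation to its stationary law at a rate depending only on $L$ and $H$.

The stationary law is proportional to $\sum_jK_{ij}(N_iN_j)^{-\alpha}$. Put $B=H^{2-2\alpha}$. In units of $\tau^{2-2\alpha}$, the pairs $(i,j)$ contribute as follows.

- Heavy–heavy pairs contribute between $cB$ and $CB$.
- Heavy–ordinary pairs contribute at most $CB^{1/2}$.
- Ordinary–ordinary pairs contribute at most $CL^d$. For large $L$ they contribute at least $cL^d$, since $N_i\le C\tau$ outside a bounded number of tiles.

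As $L\to\infty$, the stationary probability of the heavy tile therefore tends to $1$ if $B/L^d\to\infty$, and to $0$ if $B/L^d\to0$.

If $\alpha<1/2$, *mark* the heavy tile and take $H=L^{d\gamma}$ with $1/(2-2\alpha)<\gamma<1$. If $\alpha>1/2$, mark the ordinary tiles and take $H=L^{d\gamma}$ with $\gamma>1$ and $\gamma(2-2\alpha)<1$. In either case we can choose $(L_j,H_j)$ so that:

(∗) The marked tiles carry at most the fraction $\varepsilon2^{-j}$ of a block's mass, while their stationary probability tends to $1$ as $j\to\infty$, uniformly over good blocks.

*The distribution.* Start with the single tile $[0,1)^d$, of mass $1$. At stage $j$, cut every existing tile into a grid of equal blocks with parameters $(L_j,H_j)$, and share its mass equally among them. Choose the number of blocks so that the new tile side lies in $[a_0b_{n_j}/2,a_0b_{n_j}]$. This is possible for every sufficiently large $n_j$.

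The resulting nested masses define $\mu$. The closure of each occupied tile lies in its parent, so $\mu$ gives every tile exactly its assigned mass.

Every stage $j$ tile of positive mass has mass at least $c_jb_{n_j}^d$, where $c_j>0$ does not depend on the choice of $n_j$. Use (1.1), Chebyshev's inequality and the unboundedness of $k_n$ to choose $n_j>n_{j-1}$ with two further properties:

- Each block of positive mass is good with probability at least $1-1/j$.
- In a good block, $k_{n_j}-1$ steps bring the chain within $1/j$ of stationarity from every starting point.

Let $G$ be the union of the marked tiles of all stages, so that $\mu(G)\le\varepsilon$. At sample size $n_j$, the independent point $X$ lies in an occupied tile of a good block with probability at least $1-1/j$. In that event its window is nonempty, and (∗) shows that the total weight on $G$ is $1-o(1)$. This proves the first assertion.

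*The density.* For $\alpha=0$ we may instead take $H_j=jL_j^{d/2}$. Then $B/L_j^d=j^2$, and (∗) holds for all sufficiently large choices of $L_j$.

Let $f_j$ be the density obtained by spreading the stage $j$ masses uniformly over their tiles. Inside each preceding tile, $f_j$ equals $f_{j-1}$ times one of the factors $0$, $a_j$, $a_jH_j$, where

$$a_j=\frac{(L_j+m)^d}{L_j^d-1+H_j}.$$

Fix the earlier stages and let $L_j\to\infty$. Then $a_j\to1$, and the ordinary tiles fill a fraction of the volume tending to $1$. The heavy tiles fill a fraction at most $j^2/H_j^2$. Since $f_{j-1}$ takes finitely many values and $\Phi(t)=o(t^2)$,

$$\int|f_j-f_{j-1}|\to0,\qquad\int\Phi(f_j)-\int\Phi(f_{j-1})\to0,$$

the integrals being over the unit cube. Neither quantity depends on $n_j$. Choose $L_j$ to make both at most $2^{-j}$, and then choose $n_j$. The $f_j$ converge in $L_1$ and almost everywhere to a density $f$ of $\mu$. Fatou's lemma gives $\int\Phi(f)\le\Phi(1)+1$. ∎

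**THEOREM 1.** *For all $n,k,b,\mu$ and all Borel $g\ge0$,*

$$E\sum_iW_i^{(k)}(X)g(X_i)\le Ck^{d/4}\,Eg(X).$$

*The order $k^{d/4}$ cannot be reduced. For every $k$ and $b$ there is a finitely supported distribution, with $\theta\in\{0,1\}$ a function of $X$, such that*

$$E\theta\le Ck^{-d/4},\qquad E\delta_{n,k}(X)\ge c\quad\text{for all sufficiently large }n.$$

PROOF. The upper bound follows from symmetry and Lemma 3 with $t=0$.

For the example, let $\Lambda=\{0,\dots,R\}^d$ and

$$h(0)=R^{1/2},\qquad h(z)=|z|_\infty^{-(d-1)/2}\quad(z\ne0).$$

Then $\sum h$ has order $R^{(d+1)/2}$ and $\sum h^2$ has order $R$. We claim that (2.4) holds with $\kappa=CR^2$.

Join $0$ to $z$ by the path $\gamma_z$ traced by $\lfloor\sigma z\rfloor$, $0\le\sigma\le1$, changing coordinates one at a time at ties. It has at most $dR$ edges. Writing $\nabla_ev$ for the increment across an edge,

$$(v(z)-v(0))^2\le dR\sum_{e\in\gamma_z}(\nabla_ev)^2.$$

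Fix an edge $e$ whose upper endpoint $y$ has $|y|_\infty=s\ge1$. If $e\in\gamma_z$ and $|z|_\infty=t$, then $t\ge s$ and $|y-(s/t)z|_\infty\le2$. For each $t$, at most $C(t/s)^{d-1}$ points $z$ satisfy these conditions. Therefore

$$\sum_{z:\,e\in\gamma_z}h(z)^2\le CR\,s^{-(d-1)}.$$

The product of the values of $h$ at the ends of $e$ is at least $s^{-(d-1)}$. This proves the claim.

Apply Lemma 5 with $u=1_{\{0\}}$. On a balanced sample,

$$\bar u\ge c,\qquad\int|\delta_{n,k}-\bar u|\,d\mu\le Ce^{-ck/R^2}.$$

Take $R=\lfloor c_0\sqrt k\rfloor$, with $c_0$ so small that the last bound is at most $\bar u/2$. By (2.3), $E\delta_{n,k}(X)\ge c$ for large $n$. On the other hand,

$$E\theta=h(0)\Big/\sum h\le CR^{-d/2}\le Ck^{-d/4}.$$

For the bounded range of $k$ in which $R=0$, take $X=0$ and $\theta=1$. ∎

**THEOREM 2.** *Assume (1.1).*

(i) *The estimates $\delta_{n,k_n}$ are universally consistent if and only if $k_n$ is bounded.*

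(ii) *Suppose $k_nb_n^2\to0$, $\theta$ is bounded, and $X$ has a density $f$ with $\int f^2<\infty$. Then $E(\delta_{n,k_n}(X)-\delta(X))^2\to0$.*

(iii) *Suppose $k_n$ is unbounded, $\varepsilon>0$, and $\Phi\ge0$ is continuous with $\Phi(t)=o(t^2)$ as $t\to\infty$. There are a density $f$ on $[0,1]^d$ with $\int_{[0,1]^d}\Phi(f)<\infty$ and a response $\theta=1_G(X)$ such that*

$$\limsup_nE|\delta_{n,k_n}(X)-\delta(X)|^r\ge1-\varepsilon\qquad\text{for every }r\ge1.$$

*In particular, $f$ can belong to every $L_p$ with $p<2$.*

PROOF. Part (iii) follows from Lemma 6; for its last sentence take $\Phi(t)=t^2/\log(2+t)$. This also proves necessity in (i).

If $k_n$ is bounded, Theorem 1 gives (a). The weights vanish beyond distance $k_nb_n\to0$, which gives (b). Lemma 4 gives (c). This proves (i).

For (ii), Lemma 4 again gives (c). It suffices to check (a′) and (b) with $X$ restricted to an arbitrary fixed ball. Let $F$ be the union of the cells meeting that ball. By Lemma 1 and Cauchy–Schwarz, every vector $u$ depending on the sample satisfies

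$$E\int_F|W(x)u|\,\mu(dx)\le C'\Big(\frac{E|u|_N^2}{n^2b^d}\Big)^{1/2}, \tag{2.5}$$

where $C'$ depends also on the ball. Young's convolution inequality gives

$$\frac1{n^2b^d}E\sum_iN_i1_G(X_i)\le\frac1{nb^d}+C\|f\|_2\|f1_G\|_2. \tag{2.6}$$

In (2.5) take $u=S^{k-1}(1_G(X_i))_i$, so that $|u|_N^2\le\sum N_i1_G(X_i)$. The finite measure $f^2dx$ is absolutely continuous with respect to $\mu$. Thus (2.6) proves (a′).

For (b) we use the Markov type inequality of Ball (1992). Let $P$ be a stochastic matrix that is reversible for weights $q_i$ and vanishes where $K_{ij}=0$. Then

$$\sum_{i,j}q_i(P^l)_{ij}\|X_i-X_j\|^2\le Clb^2\sum_iq_i. \tag{2.7}$$

To see this, apply the spectral inequality $1-t^l\le l(1-t)$, $|t|\le1$, to each coordinate of the $X_i$.

Now take $u_i=\sum_j(S^{k-1})_{ij}\|X_i-X_j\|$. Jensen's inequality and (2.7) give $|u|_N^2\le Ckb^2\sum N_i$. By (2.5), and (2.6) with $G=R^d$,

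$$E\int_F\sum_jW_j^{(k)}(x)\|X_j-x\|\,\mu(dx)\le b+O(b\sqrt k)\to0.$$

This proves (b). ∎

**THEOREM 3.** *Let $\mathcal R(n,b,k)$ be the supremum of $E(\delta_{n,k}(X)-\delta(X))^2$ over distributions satisfying*

$$X\in[0,1]^d,\qquad|\delta|\le1,\qquad|\delta(x)-\delta(z)|\le\|x-z\|,\qquad\operatorname{Var}(\theta\mid X)\le1.$$

*Let $n,k\ge1$ and $0<b\le1$. If $d\ge2$, then*

$$c\min\Big\{1,\ b^2\psi(k)+\frac1{nb^d}\Big\}\le\mathcal R(n,b,k)\le C\min\Big\{1,\ b^2\psi(k)+\frac1{nb^d}\Big\}.$$

*If $d=1$, the upper bound always holds, and the lower bound holds when $nb\ge C\log(2/b)$.*

PROOF. The weights sum to $1$ unless $N(X)=0$. Conditioning on the design points bounds the risk by

$$EV_k(X)+E\sum_iW_i^{(k)}(X)\|X_i-X\|^2,$$

and also by $5$. Lemma 4 gives the upper bound.

For the variance term, distribute $X$ uniformly over $J\ge cb^{-d}$ points at mutual distances exceeding $b$. Take $\delta=1$ and noise of variance $1$. Further passes change nothing, so the risk is

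$$E\frac1{\max\{1,N(X)\}}\ge\frac1{1+n/J}\ge c\min\Big\{1,\frac1{nb^d}\Big\}.$$

It remains to show that $\mathcal R\ge c\min\{1,b^2\psi(k)\}$. By the bound just proved, we may assume that $nb^d$ exceeds any fixed constant.

From now on $\theta$ is the first coordinate of $X$, multiplied by a positive constant small enough to meet the hypotheses. If $X$ is uniform on $\{0,\min(1,\eta b)e_1\}$, the estimate takes the same value at both points. Hence

$$\mathcal R\ge cb^2. \tag{2.8}$$

The main example is a funnel. For an integer $L\ge3$ set

$$w(t)=e^{t/L},\quad M=\lfloor\tfrac12L\log L\rfloor\quad(d\ge2);\qquad w(t)=1,\quad M=L\quad(d=1).$$

Thus $w(M)\le\sqrt L$. Let

$$\Lambda=\{(t,y)\in Z^2:0\le t\le M,\ 0\le y<w(t)\},\qquad h(t,y)=1/w(t).$$

Place $\Lambda$ in the first two coordinates of $Z^d$, or in $Z$ when $d=1$. Each column has total weight between $1$ and $2$.

We verify (2.4) with $\kappa=CL^2$. Join $z=(t,y)$ to $0$ through the points

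$$(s,y_s),\qquad y_s=\lfloor y\,w(s)/w(t)\rfloor,\qquad s=t,t-1,\dots,0.$$

Since $w(s)-w(s-1)\le w(s)/L\le1$, successive heights differ by at most one. From column $s$, step down if necessary and then step left. Assign these edges to column $s$, and write $s(e)$ for the column of $e$.

For both choices of $w$,

$$\sum_{s=0}^tw(s)^{1/2}\le CLw(t)^{1/2},\qquad\sum_{t=s}^Mw(t)^{-1/2}\le CLw(s)^{-1/2}.$$

Cauchy–Schwarz along the path $\gamma_z$ gives

$$(v(z)-v(0))^2\le CLw(t)^{1/2}\sum_{e\in\gamma_z}w(s(e))^{-1/2}(\nabla_ev)^2.$$

An edge assigned to column $s$ allows at most two values of $y_s$. It therefore lies on at most $3w(t)/w(s)$ paths starting in column $t\ge s$. Multiply the last display by $h(z)^2$ and sum over $z$. The coefficient of $(\nabla_ev)^2$ is at most

$$CLw(s)^{-3/2}\sum_{t=s}^Mw(t)^{-1/2}\le CL^2w(s)^{-2}.$$

The product of the weights at the ends of $e$ is at least $w(s)^{-2}$, so (2.4) follows.

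Suppose $\eta bM\le1$, so that the design lies in the cube. We have

$$|\Lambda|\le CMw(M),\qquad\min h\Big/\sum h\ge\frac c{Mw(M)}.$$

For $d\ge2$, $Mw(M)\log(4|\Lambda|)\le CM^2\le Cb^{-d}$. For $d=1$, the same quantity is at most $Cb^{-1}\log(2/b)$. Our assumptions on $n$ and (2.3) make the sample balanced with probability at least $1/2$.

The response $u$ is a fixed multiple of $bt$. Thus $\sum h|u-\bar u|\ge cbM^2$, whatever the number $\bar u$. On a balanced sample, Lemma 5 and $\sum h^2\le CM$ give

$$\sum_zh(z)|\delta_{n,k}(\eta bz)-\bar u|\le CbM^2w(M)^{1/2}e^{-ck/L^2}.$$

This is at most half the preceding lower bound if, for a sufficiently large $C_1$,

$$k\ge C_1L^2\log L\quad(d\ge2),\qquad k\ge C_1L^2\quad(d=1). \tag{2.9}$$

Then $\int|\delta_{n,k}-\delta|\,d\mu\ge cbM$ on balanced samples, and hence $\mathcal R\ge cb^2M^2$.

Take the largest $L\ge3$ satisfying both (2.9) and $\eta bM\le1$. Since $L+1$ violates one of them, either $M^2\ge c\psi(k)$ or $bM\ge c$. This is the required bound. If no such $L$ exists, then $k\le C$ or $b\ge c$, and (2.8) suffices. ∎

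REMARK. For $d\ge2$, the infimum of $\mathcal R(n,b,k)$ over $0<b\le1$ has exact order

$$\min\big\{1,\ (k\log(k+1))^{d/(2+d)}\,n^{-2/(2+d)}\big\}.$$

So in these dimensions the Spiegelman–Sacks rate can be kept uniformly over designs exactly when the number of passes is bounded.

We close by extending the discussion to the normalized weights.

**THEOREM 4.** *Assume (1.1). Let $k_n$ be unbounded with $k_nb_n^2\to0$, and let $0\le\alpha\le1$. The $\alpha$-estimate is $L_2$ consistent for every distribution with bounded $\theta$ if and only if $\alpha=1/2$.*

PROOF. Necessity follows from Lemma 6.

For sufficiency, let $P=S_{1/2}$. It is reversible for $q_i=\sum_jK_{ij}(N_iN_j)^{-1/2}$. By Cauchy–Schwarz and (2.1),

$$q_i^2\le\sum_jK_{ij}/N_j\le C.$$

Let $N_i'$ be the number of sample points within $2b$ of $X_i$. If $K_{ij}=1$, then $N_j\le N_i'$. Hence $q_i^2\ge N_i/N_i'$, and (2.1) gives

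$$\sum_iq_i^{-2}\le\sum_l\ \sum_{i:\|X_i-X_l\|\le2b}\frac1{N_i}\le Cn.$$

Let $u\in[0,1]^n$ depend on the sample. For $x\in Q$, Jensen's inequality gives $(W(x)u)^2\le2(1+n_Q)^{-1}\sum_{X_i\in Q^*}u_i^2$. By Cauchy–Schwarz over the cells,

$$\int W(x)u\,\mu(dx)\le C\Big(\sum_Q\mu(Q)\xi_Q\Big)^{1/2}\Big(\frac1n\sum_iu_i^2\Big)^{1/2}.$$

Hölder's inequality and $u_i^3\le u_i$ give $\sum u_i^2\le(\sum q_iu_i)^{2/3}(\sum q_i^{-2})^{1/3}$. Taking expectations and using Lemma 1, we obtain

$$E[W(X)u]\le C\Big(E\,\frac1n\sum_iq_iu_i\Big)^{1/3}. \tag{2.10}$$

We apply this three times, using the invariance of $q$ under $P$.

First take $u=P^{k-1}(1_G(X_i))_i$. The right side of (2.10) is at most $C\mu(G)^{1/3}$. This proves (a′).

Next take $u_i=\sum_j(P^{k-1})_{ij}1\{\|X_i-X_j\|>a/2\}$. By (2.7), the right side is at most $C(kb^2/a^2)^{1/3}$. Since eventually $b<a/2$, this proves (b).

For (c), Lemma 4 deals with empty windows and with $k=1$. For $k\ge2$, put $v_i=\sum_jP_{ij}^2$. Then

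$$v_i\le\max_jP_{ij}\le N_i^{-1/2}/q_i.$$

By convexity, the sum of the squared weights is at most $W(X)P^{k-2}v$. By (2.10), its expectation is at most $C(EN_1^{-1/2})^{1/3}$. If $F$ is the union of the cells meeting a fixed ball, (2.1) gives $E[1/N_1;X_1\in F]\le\#F/n\to0$. Hence $N_1\to\infty$ in probability, and (c) follows. ∎
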